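# Convex Collaboration Games for Heterogeneous Bandit Agents, and the Price of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

When content creators share a recommender system, feedback on one creator's content changes the regret of the others. Krishnamurthy, Agarwal, Subramanian and Nickel (2026) model this by a cooperative game in which a coalition's value is minus its total regret. Their main theorem says that the game is convex if all agents have one fixed action set, the horizon is large, and the base algorithm satisfies curvature conditions. They leave convexity for heterogeneous agents open.

We give an explicit algorithm whose game is convex for arbitrary finite action sets, which may vary across agents and time, and for every horizon. Moreover, no agent's regret rises when its coalition grows. A coalition of $m$ agents has regret $\tilde O(\sqrt{krmT}+mr)$. Here $k$ bounds the size of an action set, and $r$ is the smaller of the number of distinct action sets and the number of distinct actions. For $r\le m$ we prove that this is optimal, up to logarithms, among algorithms under which no agent does worse than alone. Without that requirement, regret can be smaller by a factor of about $\sqrt k$.

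## 1 Introduction

A recommender platform learns from all of its creators at once. Pooling their feedback speeds up learning, but each creator is paid according to how its own content performs. A creator, or a group of creators, may therefore ask whether it would do better outside the pool. The answer can be yes, even if pooling only adds accurate data.

**Example 1 (More data, more regret).** Carol has three videos, and the first is slightly better than the other two. The platform shows each video once and then promotes the one with the best estimate. Dave publishes only content equivalent to Carol's first video.

1. **Carol alone.** Her three estimates are equally noisy, and her best video wins with probability about $1/3$.
2. **Carol with Dave.** Dave's data make the first estimate more precise, so it is less often the largest by luck. Her best video now wins with probability about $0.28$.

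Dave has no choice to make and gains nothing, so no payment can keep the pair together. Appendix B gives the calculation.

Stability thus has to be designed into the learning algorithm. This leads to two questions:

> *Can one algorithm make collaboration stable and fair for every population of agents?*
>
> *How much regret does this guarantee cost?*

### 1.1 Our Contributions

We work in the model of Krishnamurthy et al. (2026), cited below as [KASN]. Agents who ignore each other produce an additive, hence convex, game, with worst-case regret of order $m\sqrt{kT}$. The task is to obtain convexity together with the $\sqrt m$ growth that pooling allows.

1. **Fixed Action Sets (Section 3).** We replace the approximate multi-agent to single-agent reduction of [KASN] by an exact one. Any base algorithm with a concave regret curve then gives a convex game at every horizon (Theorem 1).

2. **Heterogeneous Action Sets (Section 4).** Our main result, Theorem 2, removes the common action set, the large horizon and the hypothesis on the algorithm from [KASN, Theorem 1]. It also proves the monotonicity property that their Theorems 2 and 3 assume. Both the Shapley value and their regret-based payout then lie in the core.

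3. **The Price of Stability (Section 4.1).** Theorem 3 gives a matching lower bound for every algorithm that keeps the regret-based payout in the core.

### 1.2 Related Work

We use Lattimore and Szepesvári (2020) as our reference for standard bandit tools.

**Collaborative Multi-Agent Bandits.** The closest work is [KASN], from which we take the game, the monotonicity property and the payout. They propose an explore-then-commit algorithm as one that has the monotonicity property, but Example 1 shows that it does not. Simulating a single learner from queues of rewards is due to Joulani et al. (2013) and, for several agents, Howson et al. (2024). Shao et al. (2025) use payments to make participation better than running UCB alone. Barnea et al. (2026) study collaboration among strategic agents.

**Heterogeneous Agents.** Raghavan et al. (2018) show that one group can harm another under LinUCB. They also show that no algorithm matches the better of LinUCB's pooled and unpooled performance. Our lower bound instead compares an arbitrary algorithm with itself. For groups with different arms, Baek and Farias (2021) attain the Nash bargaining solution asymptotically, and Blanchard and Goyal (2025) minimize the largest group regret. Neither objective requires an inequality for every coalition.

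**Monotone Learning and Exact Incentives.** Viering et al. (2020), Mhammedi (2021) and Bousquet et al. (2022) make supervised learning curves monotone by testing a new hypothesis before adopting it. We apply that idea to the elimination method of Even-Dar et al. (2006). Dughmi et al. (2017) use Bernoulli factories to obtain exact incentive compatibility. Our estimator (4) is a truncated form of their Bernoulli race and of the two-coin method of Gonçalves et al. (2017). Absorbing small errors with a small strict incentive is in the spirit of Nissim et al. (2012).

**Convex Games.** Shapley (1971) proved that the Shapley value of a convex game lies in the core. Sprumont (1990) showed that marginal contributions in such games give allocations that are monotone in the population. Our function (2) is a form of Edmonds' (1970) convolution of a submodular function with a modular one.

## 2 Setting & Preliminaries

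**Multi-agent bandit problem.** We write $M$ for the set of agents and for its size. In round $t\in[T]$, agent $a$ receives a nonempty set $X_{a,t}\subset\mathbb R^d$ of at most $k$ actions. It plays $x_{a,t}\in X_{a,t}$ and observes $\mu(x_{a,t})+\eta_{a,t}$, where $\mu(x)=\langle\theta^*,x\rangle$.

The sets are arbitrary, fixed in advance and revealed round by round. The noises are i.i.d., centered and 1-sub-Gaussian, with unknown law. As a normalization, means within one action set differ by at most 1.

**Nature of collaboration.** A coalition $C$ runs one algorithm, which knows $M$, $T$ and $k$. It sees the current and past action sets of the members of $C$, and their past actions and rewards. It sees nothing about other agents. The regret of $a\in C$ is
$$R_a^C=\sum_{t=1}^T\Big(\max_{x\in X_{a,t}}\mu(x)-\mathbb E\,\mu(x_{a,t})\Big).$$
We measure heterogeneity by
$$r(C)=\min\Big\{\big|\{X_{a,t}:a\in C,\ t\le T\}\big|,\ \ \Big|\bigcup_{a\in C,\,t\le T}X_{a,t}\Big|\Big\}.$$

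**Transferable Utility Game.** The collaboration game is $v(C)=-\sum_{a\in C}R_a^C$. It is *convex* if $v$ is supermodular. We call an algorithm *monotone* if $R_a^Q\le R_a^S$ whenever $a\in S\subseteq Q$. This is Assumption 3 of [KASN]. We call it *individually rational* if $R_a^M\le R_a^{\{a\}}$ for all $a$. Appendix A recalls the remaining notions.

## 3 Fixed Action Sets

In this section all agents always have the same set $X$ of $K$ actions. Let SIN be a single-agent algorithm whose regret after $n$ steps is $R(n)$.

The reduction in [KASN] determines a coalition's regret only up to $\pm mK$, and their curvature conditions are meant to overcome this error. We change the reduction so that the overhead is exactly linear in $m$. It then has no effect on convexity.

**Algorithm description.** The algorithm PREFETCH keeps a first-in-first-out queue of rewards for each action. In round $t\le K$, all $m$ agents play the $t$-th action and queue their rewards.

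In each later round, the coalition simulates $m$ further steps of SIN and answers its requests from the queues. The $m$ requested actions are then assigned to the agents in uniformly random order. They are played, and their rewards are queued in the order of the requests.

**Theorem 1.** *Let $T'=\max\{T-K,0\}$, and let $g$ be the sum of the suboptimality gaps of the first $\min\{T,K\}$ actions. Under PREFETCH, every coalition of size $m$ has*
$$-v(C)=mg+R(mT').$$
*If $R$ is concave, then the game is convex and the algorithm is monotone, for all $M$ and $T$.*

*Proof.* Each round after the $K$-th starts with $m$ rewards in every queue, because a round replaces exactly what it consumes. So no request goes unanswered.

The $n$-th reward that SIN receives for $x$ is the $n$-th reward collected for $x$. By the stack model (Appendix A), the simulated run has the law of a single-agent run. The actions played after round $K$ are exactly its first $mT'$ requests, which proves the identity.

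If $R$ is concave, then $mg+R(mT')$ is concave in $m$, so $v$ is supermodular. Each agent has regret $g+R(mT')/m$, which is nonincreasing in $m$ because $R(0)=0$. ∎

## 4 Heterogeneous Action Sets

We now drop both the common action set and the hypothesis on $R$. The plan is to fix a supermodular function that specifies how much each coalition should gain over uniform play. Each agent then exploits just enough to collect its marginal contribution to that function.

**Algorithm description.** The algorithm THROTTLE uses
$$L=\lceil\log_2(8MTk)\rceil,\qquad N=2^L,\qquad J=90L,$$
and, for each *level* $j\in[L]$,
$$\varepsilon_j=2^{-j},\quad n_j=48L\,4^j,\quad B_j=(1+J+L)\sum_{j'\le j}n_{j'},\quad \tau_j=4kB_j.$$
Put $\varepsilon_0=1$ and $B_0=0$. A *slot* is a pair $e=(a,t)$, with action set $X_e$. For a function $g$ on actions, $g[A]$ is its average over $A$. The uniform distribution on $A$ is $u_A$.

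*Stacks.* Each action $x$ has a stack of recorded rewards. Entries $B_{j-1}+1,\dots,B_j$ are divided into blocks of length $n_j$. The block means are:

- one *selection* estimate $\hat\mu_j(x)$;
- $J$ *weight* estimates $\tilde\mu^i_j(x)$;
- $L$ *test* estimates $\check\mu^i_j(x)$.

The definitions below refer to complete stacks. The algorithm will evaluate them only on entries it has already recorded.

*Elimination.* For an action set $X$, put $A_0(X)=X$. Given $A=A_{j-1}(X)$, let
$$A'=\{x\in A:\hat\mu_j(x)\ge\max_{A}\hat\mu_j-2\varepsilon_j\}.$$
If $\hat\mu_j[A']-\hat\mu_j[A]\ge6\varepsilon_j$, we say that level $j$ *cuts* $X$ and put $A_j(X)=A'$. Otherwise $A_j(X)=A$. For $i\in[J]$, define the weight
$$w_j^i(X)=\tilde\mu_j^i[A_j(X)]-\tilde\mu_j^i[A_{j-1}(X)],\quad\text{clipped to }[0,22\varepsilon_j].\tag{1}$$
It is zero unless level $j$ cuts $X$.

Let $\ell_t(X)$ be the largest $\ell\in\{0,\dots,L\}$ such that, for every $j\le\ell$, every $x\in A_{j-1}(X)$ has at least $B_j$ recorded rewards at the start of round $t$. This level is observable, and so are the sets and weights of $X$ up to it.

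*Target gains.* A slot $e$ *uses* the pair $(x,j)$ if $x\in A_{j-1}(X_e)$. Let $z_j(e)$ be the indicator vector of the pairs $(x,j')$ with $j'\le j$ that $e$ uses. For a set $U$ of slots, let $\operatorname{rk}_j(U)$ be the rank of $\{z_j(e):e\in U\}$, and let $U_a$ be the slots of agent $a$ in $U$. Define
$$c_j(U)=22\varepsilon_j\Big(\tau_j\operatorname{rk}_j(U)+\sum_a\operatorname{rk}_j(U_a)\Big),\qquad
\Gamma_j^i(P)=\max_{U\subseteq P}\Big(\sum_{f\in U}w_j^i(X_f)-c_j(U)\Big).\tag{2}$$
One can read $c_j(U)$ as the price of the data that the slots in $U$ need.

The coalition $C$ draws one uniformly random order of its members. It sorts its slots by round and then by that order. Let $P_e$ be the slots of $C$ that precede $e=(a,t)$. Let $O_{j,t}$ be the slots $f\in C\times[t]$ with $\ell_t(X_f)\ge j$. The target gain of $e$ is the observable quantity
$$\gamma_e^i=\sum_{j=1}^L\Big(\Gamma_j^i\big((P_e\cup\{e\})\cap O_{j,t}\big)-\Gamma_j^i\big(P_e\cap O_{j,t}\big)\Big).\tag{3}$$

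**Algorithm 1: THROTTLE, in slot $e=(a,t)$ of coalition $C$.**

1. Put $\ell=\ell_t(X_e)$ and $A=A_\ell(X_e)$. Put $W^i=\sum_{j\le\ell}w_j^i(X_e)$ and $D=22\sum\varepsilon_j$, the latter sum being over levels $j\le\ell$ that cut $X_e$.

2. If $D=0$, put $\beta_e=s_e=0$. Otherwise let $j$ be the first level that cuts $X_e$. Let $x^+$ maximize and $x^-$ minimize $\hat\mu_j$ on $X_e$, with lexicographic tie-breaking. With $\psi(z)=\min\{1,\max\{0,(1+z)/2\}\}$, put
$$\beta_e=\sum_{i=1}^J\frac{\gamma_e^i}{D}\prod_{i'<i}\Big(1-\frac{W^{i'}}D\Big),\tag{4}$$
$$s_e=\prod_{i=1}^L\psi\Big(\frac{\check\mu_j^i(x^+)-\check\mu_j^i(x^-)}{\varepsilon_j}\Big)-\frac1N.\tag{5}$$

3. Consider the slots of $C$ in earlier rounds that were *probes* (step 5) and whose action lies in $X_e$. Write $x_f$ and $y_f$ for the action and reward of such a slot $f$. Summing over unordered pairs of distinct such slots, put
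$$h_e=N^{-5}|C|^2\sum_{\{f,f'\}}\sin(y_f-y_{f'})\,(\mathbf 1_{x_f}-\mathbf 1_{x_{f'}}).\tag{6}$$

4. On $X_e$, put
$$q_e=u_{X_e}+s_e\beta_e(u_A-u_{X_e})+h_e,\qquad \nu_e(x)=\frac1{|X_e|}\Big(\frac1{2N}+\frac{\mathbf 1\{x\in A\}}2\Big).$$

5. Draw $\xi_e$ uniformly from $X_e$. Independently draw a mode: *probe* with probability $1/(2N)$, *record* with probability $1/2$, and *free* otherwise.
   - In probe mode, play $\xi_e$ and keep the reward for (6).
   - In record mode with $\xi_e\in A$, play $\xi_e$ and append the reward to its stack at the end of the round, in slot order.
   - In all other cases, play from the distribution proportional to $q_e-\nu_e$ and discard the reward.

Lemma 2 shows that step 5 is well defined and plays according to $q_e$.

**Theorem 2 (Main result).** *For every $M$, every $T$ and every instance, THROTTLE has the following properties.*

1. *The collaboration game is convex.*
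2. *$R_a^Q\le R_a^S$ whenever $a\in S\subseteq Q$.*
3. *Every coalition $C$ with $|C|=m$ and $r(C)=r$ satisfies*
$$-v(C)=O\Big(\sqrt{krmT\,L^3}+mr\Big).$$
*If all positive suboptimality gaps in its action sets are at least $\Delta_{\min}$, then also $-v(C)=O(k^2rL^3/\Delta_{\min}+mr)$.*

*The implied constants are absolute.*

In the setting of [KASN, Theorem 1] we have $r=1$ and $k=K$. The bound becomes $\tilde O(\sqrt{KmT}+m)$, which is the unconstrained minimax rate for $K$ actions. Evaluating (2) is a submodular minimization, so it takes polynomially many arithmetic operations (Iwata et al., 2001).

The full proof is in Appendix C. We outline it here.

*Proof sketch.*

**Step 1: The targets are supermodular and attainable.** Each $\Gamma_j^i$ is supermodular. Its marginal contributions add up to $\Gamma_j^i(C\times[T])$ and grow with the coalition. The price $c_j$ is high enough that a slot has a positive marginal only when earlier slots have, with high probability, recorded all the data it needs.

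**Step 2: Each slot collects its target.** Moving all the way from $u_{X_e}$ to $u_A$ would gain an unknown amount $G$. Formula (4) is an almost unbiased estimate of the target divided by $G$. So the expected gain is almost exactly the target.

**Step 3: The remaining error is absorbed.** Let $\Delta_e$ be the range of $\mu$ on $X_e$. The term $h_e$ creates a small supermodular surplus of order $\Delta_e^2$. Rare estimation failures could cost order $\Delta_e$, which is too much as $\Delta_e\to0$. The factor $s_e$ has mean zero when all actions are tied, and this reduces the error to order $\Delta_e^2$. The surplus then dominates it. ∎

**Remark.** Some throttling is unavoidable. Take an agent $a$ and a set $H$ of helpers who each have a single action. In any convex collaboration game,
$$\sum_{b\in H}\big(v(\{a,b\})-v(\{a\})\big)\le v(H\cup\{a\})-v(\{a\})\le R_a^{\{a\}}.$$
So some helper removes at most a $1/|H|$ fraction of $a$'s regret, however informative its data are.

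### 4.1 On a Fair Payout Profile

The payout proposed in [KASN] is $p_a=-R_a^M$. It requires no transfers.

**Corollary 1.** *Under THROTTLE, on every instance and at every horizon, both the Shapley value and $p$ lie in the core. The payout $p$ satisfies the efficiency, dummy-player and symmetry axioms.*

*Proof.* Convexity puts the Shapley value in the core. Efficiency of $p$ holds by definition. As in [KASN], monotonicity gives $\sum_{a\in S}p_a\ge v(S)$, so $p$ is in the core. Hence $v(\{a\})\le p_a\le v(M)-v(M\setminus\{a\})$, and the two bounds coincide for a dummy player. Symmetry holds because the algorithm orders the agents uniformly at random and is otherwise unaffected by relabeling them. ∎

Conversely, any algorithm whose payout $p$ lies in the core is individually rational. This weak property already forces the factor $\sqrt r$ in Theorem 2.

**Theorem 3.** *Let $k\ge2$ and $1\le r\le M$. Suppose an algorithm is individually rational on every instance with standard Gaussian noise. Then there is such an instance, with time-invariant action sets of size $k$, with $k-1+r$ actions in total and with $r(M)=r$, on which*
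$$-v(M)\ge\tfrac1{16}\min\big\{MT,\sqrt{krMT}\big\}.$$

The proof is in Appendix C.2. Its key point is that an agent whose actions are all tied cannot be made to explore any of them more than it would alone.

The additive term in Theorem 2 is also needed. In each of the first $\min\{r,T\}$ rounds, offer all agents the same new pair of basis vectors, with means 0 and 1 in random order. Repeat the last pair afterwards. Every algorithm then has expected regret at least $M\min\{r,T\}/2$. Hence, for $k\ge2$ and $r\le M$, the minimax regret of individually rational algorithms over instances with $r(M)\le r$ is
$$\tilde\Theta\big(\min\{MT,\ \sqrt{krMT}+Mr\}\big).$$
Requiring convexity and monotonicity as well costs only logarithmic factors.

For comparison, UCB on pooled data with $K$ actions in total has regret $\tilde O(\sqrt{KMT}+MK)$. The usual analysis applies, because an action played for the $n$-th time has at least $n-M$ observations. Taking $r=k\le M$ and $T\ge Mk$, individual rationality raises the worst-case regret from $\tilde O(\sqrt{kMT})$ to $\Omega(k\sqrt{MT})$.

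## 5 Conclusion

One algorithm makes the collaboration game convex, and makes every agent weakly prefer larger coalitions, for all finite action sets and all horizons. For $r\le M$, its regret is optimal up to logarithms among individually rational algorithms.

The algorithm needs to know $M$, $T$ and $k$, and its constants are too large for practical use. Its regret depends on numbers of actions and action sets, and it does not exploit a small dimension $d$. We leave open whether convexity is compatible with regret $\tilde O(\mathrm{poly}(d)(\sqrt{mT}+m))$. We also leave open whether convexity alone, without individual rationality, forces the bound of Theorem 3.

# Supplementary Materials

## A Fundamentals

**Game theoretic aspects.** A set function $v$ is supermodular if $v(S\cup Q)+v(S\cap Q)\ge v(S)+v(Q)$ for all $S,Q$. Equivalently, all second differences
$$v(S\cup\{b,b'\})-v(S\cup\{b\})-v(S\cup\{b'\})+v(S),$$
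for distinct $b,b'\notin S$, are nonnegative. The core consists of the vectors $p$ with $\sum_{a\in M}p_a=v(M)$ and $\sum_{a\in S}p_a\ge v(S)$ for all $S$. The Shapley value is the vector of expected marginal contributions under a uniformly random order. In a convex game it lies in the core (Shapley, 1971).

**Mathematical aspects.** We use four standard facts; see Lattimore and Szepesvári (2020).

- *Sub-Gaussian bounds.* A $\sigma$-sub-Gaussian variable $Z$ has $\mathbb EZ^2\le\sigma^2$ and $\mathbb P(|Z|>\varepsilon)\le2e^{-\varepsilon^2/(2\sigma^2)}$.
- *Chernoff bound.* A sum of independent Bernoulli variables with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$.
- *Stack model.* The law of a run is unchanged if the rewards of each action are drawn in advance as an i.i.d. sequence and revealed in order.
- *Change of measure.* Let the noise be standard Gaussian, and let two instances differ only in the mean of one action, by $\Delta$. The laws of a run satisfy $\mathrm{KL}(P\|P')=\frac{\Delta^2}2\mathbb E_PY$, where $Y$ counts the plays of that action. By Pinsker's inequality, their total variation distance is at most $\frac\Delta2\sqrt{\mathbb E_PY}$. This applies to coalitions by listing the slots one after another.

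## B Bandit Algorithm Assumptions

This appendix explains why the hypotheses in [KASN] do not already supply an algorithm with our guarantees. None of our proofs depends on it.

**On their Assumption 1.** Write $R'(t,h)=(R(t+h)-R(t))/h$. The assumption requires $(R'(t+g,h)-R'(t,h))/g\le-\upsilon_t<0$ for all $g,h$. Since $R$ is nondecreasing, the left side is at least $-R'(t,h)/g$, which tends to zero as $g\to\infty$. So the range of $g$ must be restricted.

Their proof then needs the increments $R((s+1)T)-R(sT)$ to drop by $4MK$ from one $s$ to the next. For $R(n)=c\log n$ this drop does not depend on $T$, so a long horizon does not provide it. Theorem 1 needs no such margin.

**On their Assumption 3.** Their Appendix B.4 states that an explore-then-commit algorithm, M-ETC, is monotone. Example 1 is a counterexample.

Let Carol have the standard basis $\{e_1,e_2,e_3\}$ and Dave have $\{e_1\}$. Take $\theta^*=(\Delta,0,0)$, standard Gaussian noise, three exploration rounds and $T>3$. Carol explores each action once, with or without Dave. Her three estimates are independent Gaussians, with variances $(1,1,1)$ alone and $(1/4,1,1)$ with Dave.

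The differences $\hat\theta_1-\hat\theta_2$ and $\hat\theta_1-\hat\theta_3$ have correlation $\rho=1/2$ in the first case and $\rho=1/5$ in the second. As $\Delta\to0$, she commits to $e_1$ with probability tending to $\frac14+\frac{\arcsin\rho}{2\pi}$. This is $1/3$ alone and about $0.282$ with Dave. So for small $\Delta>0$ her regret is strictly larger with Dave. His regret is always zero, and the core of this game is empty.

## C Missing Proofs from Section 4

### C.1 Proof of Theorem 2

We run all coalitions on one probability space. Draw the following independently:

- a complete i.i.d. reward stack for every action in the instance;
- for every slot $e$, the action $\xi_e$, the mode, and a noise $\eta_e$ to be used if the reward is not recorded;
- a uniformly random order of $M$, which each coalition restricts to its members;
- the randomness for the last case of step 5.

The decision to record a reward is made before the reward is seen. So, by the stack model, each coalition's run has the correct law.

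Let $\mathcal G$ be the $\sigma$-field generated by the selection estimates, the $\xi_e$, the modes and the order. Recording decisions depend only on these variables and on the current stack heights. By induction on $t$, all stack heights, all levels $\ell_t(X)$ and all sets $O_{j,t}$ are $\mathcal G$-measurable. The weight estimates and test estimates are independent of each other and of $\mathcal G$.

For a slot $e$, put
$$\Delta_e=\max_{X_e}\mu-\min_{X_e}\mu\le1,\qquad b_e=\max_{X_e}\mu-\mu[X_e].$$
Thus $b_e$ is the regret of uniform play. Put $\delta=N^{-32}$. We will use $N\ge8MTk$ and
$$2e^{-n_j\varepsilon_j^2/2}=2e^{-24L}\le\delta.\tag{7}$$

#### Step 1: The targets are supermodular and attainable

**Lemma 1.** *Each $\Gamma=\Gamma_j^i$ is supermodular and has $\Gamma(\emptyset)=0$. Moreover, $0\le\Gamma(P\cup\{e\})-\Gamma(P)\le w_j^i(X_e)$.*

*Proof.* Rank is nondecreasing and submodular, hence so is $c_j$. The objective $\phi$ in (2) is therefore supermodular. If $U$ and $U'$ are maximizers for $P$ and $P'$, then
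$$\Gamma(P)+\Gamma(P')\le\phi(U\cup U')+\phi(U\cap U')\le\Gamma(P\cup P')+\Gamma(P\cap P').$$
Enlarging $P$ cannot lower the maximum. Deleting $e$ from a maximizer lowers $\phi$ by at most $w_j^i(X_e)$, because $c_j$ is nondecreasing. ∎

**Lemma 2.** *We always have $\beta_e\in[0,1]$ and $q_e\ge\nu_e$. Given the past, the action in slot $e$ has law $q_e$.*

*Proof.* The terms of (3) with $j>\ell$ vanish, because then $e\notin O_{j,t}$. So Lemma 1 gives $0\le\gamma_e^i\le W^i\le D$. If $D>0$, then
$$0\le\beta_e\le\sum_i\frac{W^i}D\prod_{i'<i}\Big(1-\frac{W^{i'}}D\Big)=1-\prod_i\Big(1-\frac{W^i}D\Big)\le1.$$
Thus $s_e\beta_e\in[-1/N,1-1/N]$. The entries of $h_e$ sum to zero, and each has absolute value at most $N^{-5}M^2(MT)^2\le1/(2Nk)$.

For $x\notin A$, this gives $q_e(x)\ge\frac1{N|X_e|}-\frac1{2Nk}\ge\nu_e(x)$. For $x\in A$, it gives
$$q_e(x)\ge\frac1{|X_e|}-\frac1N-\frac1{2Nk}\ge\frac{13}{16|X_e|}\ge\nu_e(x).$$
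The first two cases of step 5 play $x$ with total probability $\nu_e(x)$. The third case supplies the remaining $q_e(x)-\nu_e(x)$. ∎

Let $E$ be the event that $|\hat\mu_j(x)-\mu(x)|\le\varepsilon_j$ for every level $j$ and every action $x$ in the instance. It lies in $\mathcal G$ and does not depend on the coalition. There are at most $MTkL\le N^2/8$ pairs $(x,j)$, so (7) gives $\mathbb P(E^c)\le N^{-30}/8$.

Write $G_j(X)=\mu[A_j(X)]-\mu[A_{j-1}(X)]$ for the true gain at level $j$.

**Lemma 3.** *On $E$, every action set $X$ satisfies the following.*

1. *$\max_X\mu-\mu[A_j(X)]\le10\varepsilon_j$ for $0\le j\le L$.*
2. *If level $j$ cuts $X$, then $4\varepsilon_j\le G_j(X)\le20\varepsilon_j$.*
3. *$\big|\mathbb E[w_j^i(X)\mid\mathcal G]-G_j(X)\big|\le\varepsilon_j\sqrt\delta$.*

*Proof.* Let $\mu^*=\max_X\mu$. An optimal action in $A=A_{j-1}(X)$ belongs to $A'$, so by induction it is never removed. Hence $\hat\mu_j[A']\ge\mu^*-3\varepsilon_j$.

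If level $j$ cuts, then $\mu[A_j(X)]\ge\mu^*-4\varepsilon_j$. If it does not, then $\hat\mu_j[A]\ge\mu^*-9\varepsilon_j$, so $\mu[A_j(X)]\ge\mu^*-10\varepsilon_j$. The case $j=0$ follows from the normalization. This proves part 1.

At a cut, $G_j\ge6\varepsilon_j-2\varepsilon_j$. Part 1 at level $j-1$ gives $G_j\le20\varepsilon_j$. This proves part 2.

Without a cut, both terms in part 3 are zero. At a cut, the unclipped weight is $G_j+Z$. Given $\mathcal G$, the variable $Z$ is centered and $n_j^{-1/2}$-sub-Gaussian, since $\|u_{A'}-u_A\|_2\le1$. By part 2, clipping has no effect when $|Z|\le\varepsilon_j$, and it never changes the value by more than $|Z|$. By Cauchy–Schwarz and (7), the bias is at most $\sqrt{\delta/n_j}\le\varepsilon_j\sqrt\delta$. ∎

Fix a coalition $C$. Let $F_C\in\mathcal G$ be the event that the following holds for all $x,j,t$: if at least $\tau_j$ slots of $C\times[t-1]$ use $(x,j)$, then $x$ has at least $B_j$ recorded rewards at the start of round $t$.

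**Lemma 4.** *$\mathbb P(F_C^c)\le N^{-30}/8$.*

*Proof.* Condition on the selection estimates. They determine which slots use $(x,j)$. If there are at least $\tau_j$ such slots in $C$, take the first $\tau_j$ by round, with a fixed tie-breaking rule.

Call such a slot $f$ a *hit* if it is in record mode and $\xi_f=x$. Hits are independent, and each has probability at least $1/(2k)$. Their expected number is at least $2B_j$. So there are at least $B_j$ hits, except with probability $e^{-B_j/4}\le\delta$.

Consider a hit $f$ in round $t'$. If $\ell_{t'}(X_f)\ge j$, then $x$ already has $B_j$ recorded rewards. Otherwise $x\in A_{j-1}(X_f)\subseteq A_{\ell_{t'}(X_f)}(X_f)$, so the hit is recorded. Either way, $B_j$ hits ensure $B_j$ recorded rewards. A union bound over $(x,j)$ finishes the proof. ∎

**Lemma 5.** *Let $P\subseteq C\times[t]$, and let $U$ attain the maximum defining $\Gamma_j^i(P)$. If a slot of $U$ uses $(x,j')$ with $j'\le j$, then at least $\tau_j$ slots of $C\times[t-1]$ use $(x,j')$. Consequently, on $F_C$ we have $\Gamma_j^i(P\cap O_{j,t})=\Gamma_j^i(P)$.*

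*Proof.* Let $U'$ be the slots of $U$ that use $(x,j')$, and suppose they belong to $n$ different agents. Every vector $z_j(f)$ with $f\in U\setminus U'$ vanishes at coordinate $(x,j')$. So deleting $U'$ lowers $\operatorname{rk}_j(U)$ by at least one. It also lowers $\operatorname{rk}_j(U_a)$ by at least one for each of the $n$ agents. Since $U$ is a maximizer,
$$22\varepsilon_j|U'|\ge\sum_{f\in U'}w_j^i(X_f)\ge c_j(U)-c_j(U\setminus U')\ge22\varepsilon_j(\tau_j+n).$$
At most $n$ slots of $U'$ lie in round $t$, which proves the first claim. Since $\tau_j\ge\tau_{j'}$, on $F_C$ we obtain $U\subseteq O_{j,t}$, which proves the second. ∎

For a slot $e$ of $C$, define
$$\gamma_e^*(C)=\sum_{j=1}^L\big(\Gamma_j^1(P_e\cup\{e\})-\Gamma_j^1(P_e)\big)\in[0,22],\qquad V_e(C)=\mathbb E[\mathbf 1_E\,\gamma_e^*(C)].$$
By Lemma 5, $\gamma_e^1=\gamma_e^*(C)$ on $F_C$.

Neither $E$ nor $\Gamma_j^1$ depends on $C$, while $P_e$ grows with $C$. Lemma 1 therefore shows that $V_e(C)$ is nondecreasing over coalitions containing the agent of $e$. By telescoping,
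$$V(C):=\sum_{e\in C\times[T]}V_e(C)=\mathbb E\Big[\mathbf 1_E\sum_j\Gamma_j^1(C\times[T])\Big].\tag{8}$$
By Lemma 1 again, $V$ is supermodular.

#### Step 2: Each slot collects its target

For a slot $e$ of $C$, let $G=\mu[A]-\mu[X_e]$, with $A$ as in Algorithm 1. Put
$$H_e(C)=\mathbb E\sum_xh_e(x)\mu(x),\qquad \mathrm{err}_e(C)=\mathbb E[s_e\beta_eG]-(1-1/N)V_e(C).$$
Set both to zero if the agent of $e$ is outside $C$. By Lemma 2,
$$R_a^C=\sum_{e\in\{a\}\times[T]}\Big(b_e-(1-1/N)V_e(C)-H_e(C)-\mathrm{err}_e(C)\Big).\tag{9}$$

Call $e=(a,t)$ *primed in $C$* if $a\in C$ and every action of $X_e$ is available in at least two slots of $C\times[t-1]$.

**Lemma 6.** *If $e$ is not primed in $C$, then $\mathrm{err}_e(C)=0$. In all cases, $|\mathrm{err}_e(C)|\le N^{-10}\Delta_e^2$.*

*Proof.* Suppose $e$ is a slot of $C$ that is not primed. Some $x\in X_e$ is available in at most one slot of earlier rounds. So $\ell_t(X_e)=0$ and $\beta_e=0$. Since $e$ uses $(x,1)$, Lemma 5 shows that $e$ lies in no maximizer for $P_e\cup\{e\}$ at any level. Hence $\gamma_e^*(C)=0$, which proves the first claim.

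For the second claim, let a bar denote conditional expectation given $\mathcal G$. Both $G$ and $D$ are $\mathcal G$-measurable. Given $\mathcal G$, the variable $s_e$ depends only on test estimates, and $\beta_e$ only on weight estimates. Therefore
$$\mathrm{err}_e(C)=\mathbb E\big[\bar s\,\bar\beta\,G-(1-1/N)\mathbf 1_E\,\bar\gamma^*\big].\tag{10}$$

Suppose $D>0$. The pairs $(\gamma_e^i,W^i)$ for $i\in[J]$ are conditionally i.i.d. Summing the geometric series in (4) gives
$$\bar W\bar\beta=\bar\gamma\,\big(1-(1-\bar W/D)^J\big).\tag{11}$$
Likewise $\bar s=\pi^L-2^{-L}$, where $\pi$ is the conditional mean of one factor in (5).

*A bound on $\bar s$ that holds on every event.* The argument of $\psi$ in (5) is $(\mu(x^+)-\mu(x^-))/\varepsilon_j$ plus a difference of two i.i.d. noise terms. That difference is symmetric. The function $\psi$ is $\frac12$-Lipschitz and satisfies $\psi(z)+\psi(-z)=1$. Hence $|\pi-\frac12|\le\Delta_e/(2\varepsilon_j)\le N\Delta_e/2$, and
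$$|\bar s|\le L\,|\pi-\tfrac12|\le N^2\Delta_e.\tag{12}$$
The bound $|\bar s|\le N^2\Delta_e$ is trivial when $D=0$.

*On $E\cap F_C$.* Here $\bar\gamma=\bar\gamma^*$. If $D=0$, both terms in (10) vanish. Suppose $D>0$. Then $\Delta_e\ge4/N$ by Lemma 3(2).

At the first cut we have $\hat\mu_j(x^+)-\hat\mu_j(x^-)\ge6\varepsilon_j$, so $\mu(x^+)-\mu(x^-)\ge4\varepsilon_j$. By (7), $\pi\ge1-2\delta$. Thus $|\bar s-(1-1/N)|\le2L\delta$.

Since $G=\sum_{j\le\ell}G_j(X_e)$, Lemma 3 gives $|\bar W-G|\le\sqrt\delta$ and $\bar W\ge3D/22\ge D/8$. By (11),
$$|\bar\beta G-\bar\gamma|\le\sqrt\delta+22\,(7/8)^{90L}\le23N^{-16}.$$
As $|\bar\beta G|\le1$, the integrand in (10) has absolute value at most $24N^{-16}\le2N^{-14}\Delta_e^2$.

*Outside $E\cap F_C$.* This event has probability at most $N^{-30}$. By (12), $|\bar s\bar\beta G|\le N^2\Delta_e^2$. The term $\mathbf 1_E\bar\gamma^*$ vanishes unless $E$ holds and some level cuts $X_e$. In that case $\Delta_e\ge4/N$, so the term is at most $22\le2N^2\Delta_e^2$.

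Altogether, $|\mathrm{err}_e(C)|\le(2N^{-14}+3N^{-28})\Delta_e^2\le N^{-10}\Delta_e^2$. ∎

#### Step 3: The remaining error is absorbed

**Lemma 7.** *For every slot $e$, the function $C\mapsto H_e(C)+\mathrm{err}_e(C)$ is nonnegative, nondecreasing and supermodular.*

*Proof.* Let $\eta,\eta'$ be independent noises and put $\chi=|\mathbb E\exp(\mathrm i\eta)|^2$. Since $\mathbb E\cos\eta\ge1-\mathbb E\eta^2/2\ge1/2$, we have $\chi\ge1/4$. For $|z|\le1$,
$$z\,\mathbb E\sin(z+\eta-\eta')=\chi\,z\sin z\ge z^2/8.$$

For distinct slots $f,f'$ in rounds before that of $e$, put
$$\lambda_{f,f'}=\frac{\chi}{4N^2|X_f||X_{f'}|}\sum_{x\in X_f\cap X_e}\ \sum_{x'\in X_{f'}\cap X_e}\big(\mu(x)-\mu(x')\big)\sin\big(\mu(x)-\mu(x')\big).$$
Every summand is nonnegative. Whether a slot is a probe, and what it then plays and observes, does not depend on the coalition. So (6) gives
$$H_e(C)=N^{-5}|C|^2Z(C),\qquad Z(C)=\sum_{\{f,f'\}}\lambda_{f,f'}\,\mathbf 1\{\text{the agents of }e,f,f'\text{ lie in }C\}.$$
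Each indicator is nonnegative, nondecreasing and supermodular in $C$. Hence so is $Z$.

If $e$ is primed in $C$, choose distinct $f,f'$ in earlier rounds of $C$ that offer a best and a worst action of $X_e$, respectively. Then
$$Z(C)\ge\frac{\Delta_e^2}{32N^2k^2}\ge N^{-4}\Delta_e^2.$$
By Lemma 6, whether or not $e$ is primed,
$$|\mathrm{err}_e(C)|\le N^{-6}Z(C)\quad\text{for every }C.\tag{13}$$
This proves nonnegativity.

Let $|S|=n$ and $Q=S\cup\{b\}$ with $b\notin S$. Then $(n+1)^2Z(Q)-n^2Z(S)\ge Z(Q)$. By (13), the first difference of $H_e+\mathrm{err}_e$ is at least $(N^{-5}-2N^{-6})Z(Q)\ge0$.

Now let $Q=S\cup\{b,b'\}$ with distinct $b,b'\notin S$. By supermodularity of $Z$, the second difference of $|C|^2Z(C)$ is at least
$$(n+2)^2Z(Q)-(n+1)^2\big(Z(Q)+Z(S)\big)+n^2Z(S)=(2n+3)Z(Q)-(2n+1)Z(S)\ge2Z(Q).$$
By (13), the second difference of $H_e+\mathrm{err}_e$ is at least $(2N^{-5}-4N^{-6})Z(Q)\ge0$. ∎

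#### Completing the proof

*Convexity.* Summing (9) over $a\in C$ gives
$$v(C)=-\sum_{e\in C\times[T]}b_e+(1-1/N)V(C)+\sum_{e\in M\times[T]}\big(H_e(C)+\mathrm{err}_e(C)\big).$$
The first term is additive in $C$. The second is supermodular by (8), and the third by Lemma 7.

*Monotonicity.* In (9), $b_e$ does not depend on $C$. Both $V_e$ and $H_e+\mathrm{err}_e$ are nondecreasing.

*Regret.* Let $P=C\times[T]$ and $w_j(P)=\sum_{e\in P}w_j^1(X_e)$. Since $b_e=\max_{X_e}\mu-\mu[A_L(X_e)]+\sum_jG_j(X_e)$, Lemma 3 gives
$$b_e\le\frac{10}N+\sqrt\delta+\mathbb P(E^c)+\mathbb E\Big[\mathbf 1_E\sum_jw_j^1(X_e)\Big].$$
Insert this into (9), and use (8), Lemma 7, $V_e\le22$ and $mT\le N/8$. The result is
$$-v(C)\le5+\mathbb E\Big[\mathbf 1_E\sum_j\big(w_j(P)-\Gamma_j^1(P)\big)\Big].\tag{14}$$

The vector $z_j(e)$ depends on $e$ only through $X_e$, and it has $j$ coordinates per action. So $\operatorname{rk}_j(P)\le jr$. Taking $U=\emptyset$ and $U=P$ in (2) gives
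$$w_j(P)-\Gamma_j^1(P)\le\min\{w_j(P),c_j(P)\}\le22\varepsilon_j\big(\min\{mT,\tau_j\,jr\}+mjr\big).$$
We have $\tau_j=O(kL^24^j)$ and $\sum_jj2^{-j}\le2$. Therefore
$$-v(C)=O\Big(mr+\sum_j\min\{2^{-j}mT,\ 2^jkrL^3\}\Big)=O\Big(mr+\sqrt{krmTL^3}\Big).$$
The last step sums two geometric series, one on each side of the level where the two expressions cross.

For the gap-dependent bound, suppose $E$ holds and level $j$ cuts an action set $X$ of $C$. Then $G_j(X)>0$, so $A_{j-1}(X)$ contains a suboptimal action. Lemma 3(1) gives $\Delta_{\min}/k\le20\varepsilon_j$. Only levels with $2^j\le20k/\Delta_{\min}$ therefore contribute to (14). Their total is $O(mr+k^2rL^3/\Delta_{\min})$. This completes the proof of Theorem 2. ∎

### C.2 Proof of Theorem 3

Split the agents into nonempty groups $M_1,\dots,M_r$, each of size at most $2M/r$. Take $d=k-1+r$. Divide the standard basis into a common set $X_0$ of size $k-1$ and private actions $x_1,\dots,x_r$. In every round, the agents of $M_i$ have the set $X_0\cup\{x_i\}$.

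**Choosing the private actions.** For each $a\in M_i$, consider the expected number of times $a$ plays $x_i$ when it is alone and all of its actions have mean zero. Let $\alpha_i$ be the sum of these numbers over $M_i$.

Suppose the division of the basis is chosen uniformly at random. Given an agent's action set, its private action is uniform in that set, and a lone agent sees only its own set. So $\sum_i\alpha_i$ has mean $MT/k$. Fix a division with
$$\sum_i\alpha_i\le MT/k.$$

Put
$$\Delta=\tfrac14\min\big\{1,\sqrt{kr/(MT)}\big\},\qquad\theta=\Delta\sum_ix_i,\qquad\theta^i=\theta-\Delta x_i.$$
Let $Y_i$ be the number of plays of $x_i$ by the grand coalition.

**Individual rationality limits exploration.** Consider the parameter $\theta^i-\zeta x_i$ with $0<\zeta\le1$. The regret of an agent of $M_i$ is then $\zeta$ times its expected number of plays of $x_i$. By individual rationality, it plays $x_i$ no more often in expectation in the grand coalition than alone.

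Sum over $M_i$ and let $\zeta\to0$. The laws of all these runs converge in total variation, by the change-of-measure bound. Under $\theta^i$, all actions of group $M_i$ have mean zero. Hence
$$\mathbb E_{\theta^i}Y_i\le\alpha_i.$$

**Changing the measure.** Since $0\le Y_i\le2MT/r$, the change-of-measure bound gives
$$\mathbb E_\theta Y_i\le\alpha_i+\frac{MT}r\,\Delta\sqrt{\alpha_i}.$$
By Cauchy–Schwarz, $\sum_i\sqrt{\alpha_i}\le\sqrt{rMT/k}$. Therefore
$$\sum_i\mathbb E_\theta Y_i\le MT\Big(\frac1k+\Delta\sqrt{\frac{MT}{kr}}\Big)\le\frac34MT.$$
Under $\theta$, each play of a common action costs $\Delta$. So
$$-v(M)\ge\frac{\Delta MT}4=\frac1{16}\min\big\{MT,\sqrt{krMT}\big\}.\qquad∎$$
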